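# The Need for Switching in Closed-Loop Parameter Identifiability Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a single linear time-invariant (LTI) controller can make the parameters of an uncertain linear plant identifiable from every nonzero initial state, so that switching is unnecessary. For minimal single-input plants that depend continuously on their parameters, such a controller can handle at most two real parameters per output, and a rank condition guarantees that one exists locally. The global question is shown to be algorithmically undecidable. This holds for stable plants of a fixed order, with one input and three outputs, whose matrices are continuous piecewise cubic functions of one parameter in $[0,1]$. For the families constructed, the order that an LTI controller needs has no computable bound, whereas one switch between two fixed static gains always suffices.

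## I. Introduction

Feedback can hide the parameters of a plant, because two different plants connected to the same controller may produce the same input-output data. A controller is called *discerning* if this never happens, whatever the nonzero initial conditions. Such controllers are useful in fault isolation and supervisory control, since they give identifiability without a probing signal.

For a finite set of plants, their existence is well understood. Under explicit conditions on the plants, almost every LTI controller is discerning [2], [3]. For an analytic family of dimension $M$, Battistelli and Tesi [1], building on Sontag [4], showed that almost every controller that switches among $2M+1$ LTI modes is discerning. They also observed that, for a scalar parameter, one LTI controller is enough if its root locus does not cross itself.

That observation tests a given controller. It leaves aside the design question studied here: *given a continuum of plants, is there a discerning LTI controller of any order, or is switching really needed?*

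There are reasons to expect a simple criterion. In stochastic identification, changing regulators [5] and using one regulator of sufficiently high order [6] are alternative ways to obtain informative data, and the required order can be quantified. Moreover, the two-parameter example of [1] turns out not to need switching (Section V-B).

For single-input plants, we first show that a local theory of this kind exists. An LTI controller can discern at most two parameters per output, and a rank condition ensures that one exists near a nominal plant. The main result is that no computable global criterion exists. The question is undecidable for piecewise cubic families with one parameter, one input and three outputs. On a union of three parameter intervals, it remains undecidable when the controller must also stabilize every plant.

The closest result in controller design that we know of is due to Blondel and Gevers [7]. They proved that simultaneous stabilizability of three plants is *rationally* undecidable, which excludes certain finite formulas but does not exclude algorithms. Problems with a fixed controller order, such as static output feedback, can be NP-hard [8] but are decidable by quantifier elimination.

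Our proof reduces from Hilbert's tenth problem [9]. The idea of reading integer exponents off the local expansions of powers goes back to Denef [10], and our use of it is closest to Dong's undecidable systems of linear equations with monomial constraints [11]. Two further ingredients are needed. The first is a cubic arc of plants that turns discernibility into exact pole placement. The second compresses a whole Diophantine system into one congruence in two unknown polynomials, which keeps the number of outputs at three.

Section II sets up the problem and Section III states the main results. Section IV describes the encoding, and Section V gives examples. Proofs are collected in the Appendix.

*Notation.* We write $\mathbb N=\{0,1,2,\dots\}$, and $\mathrm{col}$ stacks vectors. Two nonzero complex vectors are *parallel* if one is a complex multiple of the other. The line spanned by $z$ is written $[z]$. A subset of $\mathbb N$ is *recursively enumerable* if some algorithm lists its elements.

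## II. Framework and objectives

Consider a single-input plant

$$\dot x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x, \tag{1}$$

with $x\in\mathbb R^{n}$, $u\in\mathbb R$ and $y\in\mathbb R^{n_y}$. The unknown parameter $\theta$ belongs to a known set $\Theta$ with at least two elements. The following assumption holds throughout.

**A1.** The plant (1) is controllable and observable for every $\theta\in\Theta$.

An LTI controller of order $q\ge0$ has the form

$$\dot\xi=F\xi-Gy,\qquad u=H\xi-Ky,\qquad \xi\in\mathbb R^q. \tag{2}$$

A switching controller selects $(F,G,H,K)$ from a finite list according to a signal $\sigma(t)$. The observed data are $z=\mathrm{col}(u,y)$.

**Definition 1** ([1]). A controller is *globally discerning* if, for all $\theta\ne\theta'$ in $\Theta$ and every time interval of positive length, there is a switching signal with the following property. The two closed loops, started from $(x_0,\xi_0)$ and $(x_0',\xi_0')$, produce the same data on that interval only if $(x_0,\xi_0,x_0',\xi_0')=0$. For an LTI controller, the switching signal plays no role.

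The objective is to determine whether a globally discerning LTI controller exists, with no restriction on $q$.

It is convenient to work with polynomials. For the plant, set

$$a=\det(sI-A),\qquad b=C\,\mathrm{adj}(sI-A)B,\qquad w(s,\theta)=\mathrm{col}(a,b),$$

so that its transfer function is $P(s,\theta)=b/a$. For the controller, set

$$d=\det(sI-F),\qquad c=H\,\mathrm{adj}(sI-F)G+dK,\qquad r(s)=(d,\ c).$$

The closed-loop characteristic polynomial is then

$$\varphi(s,\theta)=r(s)\,w(s,\theta). \tag{3}$$

Conversely, let $a$ be monic of degree $n$ and let $\deg b<n$. The controller canonical form realizes $w=\mathrm{col}(a,b)$, and it satisfies A1 exactly when $w$ has no complex zero. Likewise, every row $(d,c)$ with $d$ monic of degree $q$ and $\deg c\le q$ has a realization (2) with $(F,H)$ observable.

## III. Main results

Call two distinct parameters $\theta,\theta'$ *confusable at* $\lambda\in\mathbb C$ if $w(\lambda,\theta)$ and $w(\lambda,\theta')$ are parallel. Away from the plant poles, this means that $P(\lambda,\theta)=P(\lambda,\theta')$. The next lemma is the Hautus test for the parallel connection used in [1], [2].

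**Lemma 1.** The controller (2) is globally discerning if and only if $(F,H)$ is observable and $\varphi(\lambda,\theta)\neq0$ whenever $\theta$ is confusable at $\lambda$ with some other parameter.

Each closed-loop pole, together with its signal direction, must therefore determine $\theta$. This has the following consequences.

**Theorem 1.** Let $\Theta$ be an open subset of $\mathbb R^M$, and let the plant matrices be continuous in $\theta$.

(i) If a globally discerning LTI controller exists, then $M\le 2n_y$.

(ii) Suppose that the matrices are $C^1$. Suppose also that, for some $\lambda$ that is not a pole of $P(\cdot,\theta_0)$, the map $\theta\mapsto P(\lambda,\theta)\in\mathbb C^{n_y}\cong\mathbb R^{2n_y}$ has rank $M$ at $\theta_0$. Then some LTI controller of order $n$ is stabilizing and globally discerning on a neighborhood of $\theta_0$.

The bound in (i) is attained. Indeed, (ii) applies to the plant with entries $(\theta_{2j-1}+\theta_{2j}s)/(s+1)^2$, $j=1,\dots,n_y$, at any point where $\theta_1\ne\theta_2$.

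The global problem behaves quite differently.

**Theorem 2.** For every recursively enumerable set $\mathcal R\subseteq\mathbb N$, there are an order $n$ and an algorithm that maps each $\nu\in\mathbb N$ to a family (1) with the following properties.

(i) The plants have order $n$, one input and three outputs, and $\Theta=[0,1]$. They satisfy A1, are asymptotically stable, and have pairwise different transfer functions.

(ii) The matrices are continuous in $\theta$. On each interval $[i/5,(i+1)/5]$, they are polynomials of degree at most three with rational coefficients.

(iii) A globally discerning LTI controller exists if and only if $\nu\in\mathcal R$.

(iv) For every $\nu$, the controller with the two static modes $u=0$ and $u=-y_2$ is globally discerning, using one switch.

**Corollary 1.** There is an order $n$ for which no algorithm decides whether a family satisfying (i), (ii) and (iv) admits a globally discerning LTI controller. Among the families that admit one, its least order is not bounded by any computable function of the plant data.

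The proof also shows that, for these families, only finitely many rows $r$ of each order are discerning. The alternative known for finite uncertainty sets, where either no LTI controller or almost every one is discerning, thus fails for a single continuous parameter.

### A. Accounting for stability and polynomial dependence

The difficulty persists when stabilization is required. It also persists without the corners in the parametrization.

**Theorem 3.** Let $\mathcal R\subseteq\mathbb N$ be recursively enumerable.

(i) Restrict the families of Theorem 2 to $[0,\frac15]\cup[\frac25,\frac35]\cup[\frac45,1]$. If $\nu\notin\mathcal R$, no LTI controller is globally discerning. If $\nu\in\mathcal R$, some LTI controller is globally discerning and stabilizes every plant in the restricted family.

(ii) From $\nu$ one can compute a family satisfying A1, with one input and six outputs, that admits a globally discerning LTI controller if and only if $\nu\in\mathcal R$. Its matrices are polynomials with rational coefficients on a rectangle in $\mathbb R^2$.

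## IV. Encoding of Diophantine equations

The construction starts from the polynomial

$$h(\mu,t)=(1-\mu^2)t^3-2\mu t^2+\mu^2t,\qquad \mu\in\mathbb C,\quad t\in[-2,2]. \tag{4}$$

**Lemma 2.**

(i) The map $h(\mu,\cdot)$ is injective on $[-2,2]$ if and only if $\mu=0$.

(ii) Let $f$ and $c\neq0$ be scalar polynomials with $\deg f\ge\deg c+4$. Then there are $\lambda\in\mathbb C$ and distinct $t,t'\in[-2,2]$ such that

$$h(\lambda,t)=h(\lambda,t'),\qquad f(\lambda)+c(\lambda)h(\lambda,t)=0.$$

We use $h$ as the numerator of an additional output. Part (ii) will prevent a discerning controller from using that output. Part (i) will then confine the closed-loop poles to a finite set.

Fix $n\ge4$. Let $\bar w_0,\dots,\bar w_J$ be real polynomial vectors of the same size. Each has a monic first entry of degree $n$, and its other entries have lower degree. Let $e_0,\dots,e_J$ be nonzero real polynomials. Assume that:

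- **(a)** $\bar w_0(\lambda),\dots,\bar w_J(\lambda)$ are linearly independent for every complex $\lambda\ne0$;
- **(b)** $\bar w_0(0)=\dots=\bar w_J(0)\ne0$;
- **(c)** $e_0(s)=s$, and every $e_k$ satisfies $e_k(0)=0$ and $2\deg e_k<n$.

Define the $k$-th *arc* of plants by

$$w_k(s,t)=\mathrm{col}\big(\bar w_k(s),\ h(e_k(s),t)+17k\big),\qquad t\in[-2,2]. \tag{5}$$

For $k<J$, join $w_k(\cdot,2)$ to $w_{k+1}(\cdot,-2)$ by a straight segment. Parametrize the resulting $2J+1$ pieces affinely by consecutive equal subintervals of $\Theta=[0,1]$. Write a controller row as $r=(\bar r,c_*)$, where $c_*$ acts on the last output.

**Proposition 1.** Under (a)–(c), this family satisfies A1 and has pairwise different transfer functions. Moreover:

(i) Two parameters can be confusable at $\lambda$ only if they lie on the same arc $k$ and $e_k(\lambda)\ne0$.

(ii) An LTI controller is globally discerning if and only if $(F,H)$ is observable, $c_*=0$, and, for each $k$, every root of $f_k=\bar r\,\bar w_k$ is a root of $e_k$.

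Both statements remain true if the joining segments are removed.

### A. From pole locations to integer arithmetic

Once the possible poles are prescribed, only their multiplicities remain free. These multiplicities will be the Diophantine unknowns.

Call a finite list $\mathcal U$ of polynomials in $\zeta$ *admissible* if each member has the form

$$U(\zeta)=1+2v(\zeta)+2\zeta^{p},\qquad v\in\zeta^2\mathbb Z[\zeta],\quad \deg v<p,$$

where $p$ is prime and different members have different primes. Put $U^*(s)=s^pU(1/s)$. Let $\langle\mathcal U\rangle$ be the set of products of members of $\mathcal U$, allowing repetitions and the empty product.

For a list with one member, the next lemma is a classical fact about conjugate algebraic numbers of prime degree [12].

**Lemma 3.** Let $\mathcal U$ be admissible. Let $f$ be a monic polynomial whose roots are all roots of $s\prod_{U\in\mathcal U}U^*(s)$. If the roots of $f$, counted with multiplicity, sum to zero, then $\zeta^{\deg f}f(1/\zeta)\in\langle\mathcal U\rangle$.

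**Lemma 4.** For every recursively enumerable $\mathcal R\subseteq\mathbb N$, there are an integer $L\ge3$ and admissible lists $\mathcal U_1,\mathcal U_2$ with the following property. From $\nu$ one can compute $g\in\zeta^2\mathbb Z[\zeta]$, of degree less than $L$, such that $\nu\in\mathcal R$ if and only if

$$X_1+X_2\equiv 2+g \pmod{\zeta^L} \tag{6}$$

for some $X_1\in\langle\mathcal U_1\rangle$ and $X_2\in\langle\mathcal U_2\rangle$.

Up to a shift that makes them stable, the families of Theorem 2 are those of Proposition 1 with $J=2$ and

$$\begin{aligned}
\bar w_0&=\mathrm{col}\big(s^n,\ 1,\ 0\big),\\
\bar w_1&=\mathrm{col}\big(s^n,\ 1+s^{n-2},\ 0\big),\\
\bar w_2&=\mathrm{col}\big(s^n+s^ng(1/s),\ 1-s^{n-2},\ s^{n-L}\big).
\end{aligned} \tag{7}$$

Here $e_k=s\prod_{U\in\mathcal U_k}U^*$ for $k=1,2$, and $n=1+\max\{L,\,2\deg e_1,\,2\deg e_2\}$.

## V. Examples

### A. One uncertain parameter

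*A root locus that no compensator untangles.* Let

$$P(s,\theta)=\frac{1+h(s,\theta)}{(s+1)^4},\qquad \theta\in[-2,2].$$

At $s=-1$ the numerator equals $1+\theta+2\theta^2>0$, so A1 holds. The static gain $1+\theta^3$ determines $\theta$. The rank condition of Theorem 1(ii) holds at every $\theta$, since $\partial h(\cdot,\theta)/\partial\theta$ is never the zero polynomial.

Nevertheless, no LTI controller is globally discerning. If $c\neq0$, Lemma 2(ii) with $f=d(s+1)^4+c$ gives a closed-loop pole at which two parameters are confusable. If $c=0$, then $-1$ is such a pole. Hence, under every compensator, two different values of $\theta$ share a closed-loop pole.

*An integrality condition.* For real $\nu\neq0$, apply Proposition 1 with $n=5$, $J=1$ and

$$\bar w_0=\mathrm{col}(s^5+1,\ s^4),\qquad \bar w_1=\mathrm{col}(s^5+\nu s^4+1,\ s^4),\qquad e_1=s(s+1).$$

A discerning controller must give $f_0=s^{q+5}$ and $f_1=s^{q+5-m}(s+1)^m$ for some $m\in\mathbb N$. Since $f_1-f_0=\nu s^4d$ with $d$ monic, comparing the coefficients of $s^{q+4}$ gives $m=\nu$. Conversely, if $\nu$ is a positive integer, these polynomials are obtained with

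$$d=\frac{s^4\big((s+1)^\nu-s^\nu\big)}{\nu},\qquad c_1=\frac{s^{\nu+8}-(s^5+1)d}{s^4},\qquad c_*=0.$$

Thus a discerning LTI controller exists for this fifth-order family exactly when $\nu$ is a positive integer. Its order must then be at least $\nu-5$.

### B. Two uncertain parameters

Consider $P(s,\theta)=\theta_2/[s(s+\theta_1)]$ on a compact rectangle in the open positive quadrant. It is stated in [1, Sec. V-B] that a single proportional gain cannot be globally discerning for this plant. That statement needs a correction.

Choose $K$ so that $4K\theta_2>\theta_1^2$ throughout the rectangle. Then $s^2+\theta_1s+K\theta_2$ has stable nonreal roots. Either root determines the polynomial, and hence determines $\theta$. This gain is therefore stabilizing and globally discerning, with $M=2n_y$.

## VI. Conclusions

For minimal single-input plants, one LTI controller can discern at most two continuous parameters per output, and a rank condition suffices locally. Globally, no algorithm can tell whether switching is needed, even for piecewise cubic families with one parameter and three outputs. Removing a single switch can raise the necessary controller order from zero beyond any computable bound.

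These results concern exact discernibility, and the hard families are specially constructed. Decidability remains open for one or two outputs, and for matrices given by a single polynomial on one interval.

## Appendix

*Proof of Lemma 1.* For an LTI controller, Definition 1 requires that, for all $\theta\ne\theta'$, the parallel connection of the two loops with output $z-z'$ be observable. By the Hautus test, this fails exactly when there are $\lambda\in\mathbb C$, complex vectors $(x,\xi,x',\xi')\ne0$ and $z=\mathrm{col}(u,y)$ such that

$$(\lambda I-A(\theta))x=B(\theta)u,\qquad y=C(\theta)x, \tag{8}$$

$$(\lambda I-F)\xi=-Gy,\qquad H\xi=u+Ky, \tag{9}$$

and the same equations hold for $(\theta',x',\xi')$ with the same $z$.

If $(F,H)$ is unobservable, an unobservable eigenvector $\xi$ gives such a solution with all other vectors zero. Suppose then that $(F,H)$ is observable. In that case $z=0$ is equivalent to $(x,\xi,x',\xi')=0$, so we look for solutions with $z\ne0$.

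In controller canonical form, (8) says that $x=x_1\,\mathrm{col}(1,\lambda,\dots,\lambda^{n-1})$ and $z=x_1w(\lambda,\theta)$. Hence (8) is solvable exactly when $z$ is a multiple of $w(\lambda,\theta)$.

By duality, the left kernel of $\mathrm{col}(\lambda I-F,H)$ is spanned by the nonzero row $(H\,\mathrm{adj}(\lambda I-F),\,-d(\lambda))$. Hence (9) is solvable exactly when $r(\lambda)z=0$.

A solution with $z\neq0$ therefore exists exactly when $\theta,\theta'$ are confusable at $\lambda$ and $\varphi(\lambda,\theta)=0$. ∎

*Proof of Theorem 1.* (i) Take a point at which the number of distinct roots of $\varphi(\cdot,\theta)$ is maximal. On a small ball around it, a root $\lambda(\theta)$ can be followed continuously. By Lemma 1, the continuous map

$$\theta\mapsto\big(\lambda(\theta),\,[w(\lambda(\theta),\theta)]\big)\in\mathbb C\times\mathbb{CP}^{n_y}$$

is injective.

Suppose that $r(\lambda(\theta))\ne0$ at some point of the ball. Near that point, the map takes values in $\{(\lambda,[z]):r(\lambda)\ne0,\ r(\lambda)z=0\}$, which is a manifold of real dimension $2n_y$. Otherwise, $\lambda(\theta)$ is always a root of $d$ and is therefore constant. The map then takes values in one copy of $\mathbb{CP}^{n_y}$, also of real dimension $2n_y$. In both cases, invariance of domain gives $M\le2n_y$.

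(ii) The Gram determinant of the real Jacobian at $\theta_0$ is a nonzero rational function of $(\mathrm{Re}\,\lambda,\mathrm{Im}\,\lambda)$. We may therefore choose $\lambda$ nonreal, with $\mathrm{Re}\,\lambda<0$ and $a(\lambda,\theta_0)\neq0$.

The map $(s,\theta)\mapsto(s,P(s,\theta))$ is an immersion at $(\lambda,\theta_0)$. It is thus injective on some $\Delta\times\Theta_0$, where $\Delta$ is an open disc about $\lambda$ in the left half-plane and $\Theta_0$ is a neighborhood of $\theta_0$. By conjugation, no two points of $\Theta_0$ are confusable at a point of $\Delta$ or of its mirror image $\Delta'$.

The entries of $w(\cdot,\theta_0)$ are coprime, so we can solve

$$d\,a(\cdot,\theta_0)+c\,b(\cdot,\theta_0)=\big((s-\lambda)(s-\bar\lambda)\big)^n$$

in real polynomials. Reducing $c$ modulo $a(\cdot,\theta_0)$ gives $\deg c<n$, and then $d$ is monic of degree $n$. Realize $(d,c)$ observably. After shrinking $\Theta_0$, all closed-loop poles lie in $\Delta\cup\Delta'$, and Lemma 1 applies. ∎

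*Proof of Lemma 2.* (i) We have $h(0,t)=t^3$, which is injective. For $\mu\neq0$, put

$$\Sigma=\frac{\mathrm{Re}\,\mu}{1+|\mu|^2},\qquad Q=\frac{|\mu|^2}{1+|\mu|^2}.$$

Then $|\Sigma|\le\frac12$, $0<Q<1$ and $\Sigma^2\le Q$. The quadratic $t^2-\Sigma t+\Sigma^2-Q$ has discriminant $4Q-3\Sigma^2\in(0,4)$. It therefore has two distinct real roots, both in $[-2,2]$.

The remainder of $h(\mu,t)$ modulo this quadratic is

$$\big[(1-\mu^2)Q-2\mu\Sigma+\mu^2\big]\,t+\gamma(\mu),$$

where

$$\gamma(\mu)=(Q-\Sigma^2)\big((1-\mu^2)\Sigma-2\mu\big).$$

The bracket vanishes, because multiplying it by $1+|\mu|^2$ gives

$$(1-\mu^2)|\mu|^2-\mu(\mu+\bar\mu)+\mu^2(1+|\mu|^2)=0.$$

So $h(\mu,\cdot)$ takes the value $\gamma(\mu)$ at both roots.

(ii) It suffices to show that the continuous function $\psi=f+c\gamma$ vanishes somewhere on $\mathbb C\setminus\{0\}$. Suppose that it does not. Its winding number on the circle $|\mu|=\rho$ is then independent of $\rho>0$. Since $\gamma(\mu)=O(|\mu|^2)$ at infinity, this number is $\deg f$.

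We now bound the winding number for small $\rho$. On $\mu=\rho\omega$ with $|\omega|=1$, we have

$$\Sigma=\frac{\rho(\omega+\omega^{-1})}{2(1+\rho^2)},\qquad Q=\frac{\rho^2}{1+\rho^2}.$$

Hence $\rho^{-3}\omega^3\gamma(\rho\omega)$ agrees on the unit circle with a polynomial $\Gamma_\rho(\omega)$ of degree at most eight. As $\rho\to0$, its coefficients converge to those of

$$\Gamma_0(\omega)=\tfrac18(\omega^2-1)^2(3\omega^2-1).$$

Let $k$ and $l$ be the orders of vanishing of $f$ and $c$ at zero, and let $m=\min\{k,l+3\}$. The polynomial

$$\Phi_\rho(\omega)=\rho^{-m}\big[\omega^3f(\rho\omega)+\rho^3c(\rho\omega)\Gamma_\rho(\omega)\big]$$

equals $\rho^{-m}\omega^3\psi(\rho\omega)$ on the unit circle. By the argument principle, it has $\deg f+3$ zeros in the unit disc.

As $\rho\to0$, it converges locally uniformly to

$$\Phi_0(\omega)=\alpha\,\omega^{m+3}+\alpha'\,\omega^{m-3}\Gamma_0(\omega).$$

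Here $\alpha$ is the coefficient of $s^m$ in $f$, and $\alpha'$ is the coefficient of $s^{m-3}$ in $c$, taken to be zero if $m<3$. At least one of them is nonzero. Since $\Gamma_0(0)\ne0$, the polynomial $\Phi_0$ is nonzero, and its degree is at most $m+3$.

Apply Rouché's theorem on a circle of radius greater than one that avoids the zeros of $\Phi_0$. For small $\rho$, it shows that $\Phi_\rho$ has at most $m+3$ zeros in the unit disc. Thus

$$\deg f\le m\le l+3\le\deg c+3,$$

which is a contradiction. ∎

*Proof of Proposition 1.* Call the entries of $w(s,\theta)$ other than the last its *main part*. The main part is a convex combination of the $\bar w_k$, so by (a) and (b) it has no zero. By (c), the last entry has degree less than $n$. Hence the family is well defined and satisfies A1.

(i) At $\lambda=0$, all main parts equal the same nonzero vector. Confusable parameters would therefore have the same last entry. That entry is $t^3+17k$ on arc $k$, and it rises from $17k+8$ to $17k+9$ on the following segment. It is strictly increasing in $\theta$, so no two parameters are confusable at zero. In particular, the vectors $w(\cdot,\theta)$ are pairwise different. By minimality, so are the transfer functions.

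Now let $\lambda\ne0$. By (a), parallel main parts have proportional convex coefficients. These coefficients sum to one, so they coincide, and the factor of proportionality is one. Distinct parameters have the same convex coefficients only when they lie on the same arc $k$. Equality of the last entries then reads $h(e_k(\lambda),t)=h(e_k(\lambda),t')$, which requires $e_k(\lambda)\ne0$.

(ii) Each $f_k$ is monic of degree $n+q$. On arc $k$,

$$\varphi=f_k+c_*\big(h(e_k,t)+17k\big).$$

Sufficiency follows from (i) and Lemma 1.

For necessity, let the controller be globally discerning, so that $(F,H)$ is observable. If $c_*\ne0$, then $\deg f_0\ge\deg c_*+4$. Lemma 2(ii) gives two parameters on arc $0$ that are confusable at a closed-loop pole, contrary to Lemma 1. Hence $c_*=0$, and $\varphi=f_k$ on arc $k$. By Lemma 2(i), that arc contains a pair confusable at $\lambda$ whenever $e_k(\lambda)\ne0$. No such $\lambda$ can be a root of $f_k$.

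The proof of necessity uses only the arcs, which gives the last assertion. ∎

*Proof of Lemma 3.* Each $U^*$ is monic and is irreducible over $\mathbb Q$, by Eisenstein's criterion at $2$. Its roots are nonzero and sum to zero. Different members of the list have no common root. We show that all roots of a given $U^*$ have the same multiplicity in $f$, by induction on the length of the list.

Let $U$ be the member with the largest degree $p$. The Galois group of the product of all the reversed polynomials acts transitively on the $p$ roots of $U^*$. By Cauchy's theorem, it contains an element $\tau$ of order $p$. The other polynomials have fewer than $p$ roots each, so $\tau$ fixes their roots. It therefore permutes the roots of $U^*$ cyclically, and we label them $\alpha_i=\tau^i\alpha_0$, $0\le i<p$.

Let $\mu_i$ be the multiplicity of $\alpha_i$ in $f$, and put $S(T)=\sum_i\mu_iT^i$. The roots of $f$ sum to zero, and $\tau$ fixes all those that are not among the $\alpha_i$. Hence $\tau$ fixes $\sum_i\mu_i\alpha_i=S(\tau)\alpha_0$. It follows that $S(\tau)$ annihilates the nonzero element $\tau\alpha_0-\alpha_0$.

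The operator $1+\tau+\dots+\tau^{p-1}$ annihilates the same element. The polynomial $1+T+\dots+T^{p-1}$ is irreducible over $\mathbb Q$, so it divides $S$. Since $\deg S\le p-1$, all the $\mu_i$ are equal.

Dividing $f$ by $(U^*)^{\mu_0}$ preserves the zero sum of the roots, and the induction continues with the shorter list. Thus $f$ is a power of $s$ times a product of the polynomials $U^*$, which is the claim. ∎

*Proof of Lemma 4.* We use the Davis–Putnam–Robinson–Matiyasevich theorem [9]: for every recursively enumerable $\mathcal R$, there is an integer polynomial $\mathcal Q$ such that $\nu\in\mathcal R$ exactly when $\mathcal Q(\nu,\cdot)$ has a zero in nonnegative integers.

*Step 1: a linear system in quadratic monomials.* Move the negative terms of $\mathcal Q$ to the other side, and introduce an unknown for each intermediate sum and product. This gives an equivalent system in $m=(m_1,\dots,m_\ell)\in\mathbb N^\ell$. It consists of $m_1=1$, $m_2=\nu$, and equations of the forms

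$$m_i+m_j=m_k,\qquad m_im_j=m_k,\qquad m_i=m_j.$$

Multiply every term of degree one by $m_1$. The first equation becomes $m_1^2=1$, so the solutions in $\mathbb N^\ell$ do not change. The system now reads

$$E\,\pi(m)=\eta(\nu), \tag{10}$$

where $\pi(m)$ lists the numbers $m_i^2$ and $2m_im_j$ for $i<j$. The rational matrix $E$ does not depend on $\nu$.

*Step 2: the lists.* Put

$$D=2^{\ell+1},\qquad \delta_i=D+2^i,\qquad L=3D+1.$$

The $\delta_i$ lie in $(D,\frac32D]$. The sums $\delta_i+\delta_j$, $i\le j$, are distinct and lie in $(2D,3D]$. We identify a vector $(v_{ij})_{i\le j}$ with the polynomial $\sum v_{ij}\zeta^{\delta_i+\delta_j}$. Under this identification,

$$\pi(m)=\Big(\sum_i m_i\zeta^{\delta_i}\Big)^2.$$

Let $v_1,v_2,\dots$ be a basis of the integer kernel of $E$, together with the negatives of the basis vectors. Their combinations with coefficients in $\mathbb N$ form that kernel.

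Let $\mathcal U_1$ consist of polynomials $U_i$, and let $\mathcal U_2$ consist of polynomials $V_i$ and $W_j$, where

$$U_i\equiv1+2\zeta^{\delta_i},\qquad V_i\equiv1-2\zeta^{\delta_i}+4\zeta^{2\delta_i},\qquad W_j\equiv1+4v_j.$$

Each is defined as the displayed expression plus $2\zeta^p$, with its own prime $p\ge L$. Both lists are admissible. Here and below, congruences are modulo $\zeta^L$.

Using the Hermite normal form, decide whether $Ev=\eta(\nu)$ has an integer solution. If it has none, then $\nu\notin\mathcal R$, and we take $g=\zeta^2$. In this case (6) is impossible, because all nonconstant coefficients of $X_1+X_2$ are even. Otherwise, compute an integer solution $v_0$ and take $g=4v_0$.

*Step 3: equivalence.* Write

$$X_1=\prod_i U_i^{m_i},\qquad X_2=\prod_i V_i^{m_i'}\prod_j W_j^{\kappa_j},$$

with exponents in $\mathbb N$. The coefficient of $\zeta^{\delta_i}$ in $X_1+X_2$ is $2(m_i-m_i')$, so (6) forces $m'=m$. Assume this equality, and put $X_1=1+Y$.

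Products of order greater than $3D$ vanish modulo $\zeta^L$. Therefore

$$U_iV_i\equiv1,\qquad Y^2\equiv4\pi(m),\qquad Y^3\equiv Yv_j\equiv v_jv_{j'}\equiv0.$$

It follows that $X_2\equiv(1-Y+Y^2)(1+4\sum_j\kappa_jv_j)$, and hence

$$X_1+X_2\equiv2+4\pi(m)+4\sum_j\kappa_jv_j.$$

Thus (6) is solvable exactly when $v_0-\pi(m)$ lies in the integer kernel of $E$ for some $m\in\mathbb N^\ell$. This is the solvability of (10). ∎

*Proof of Theorem 2.* Take the data (7). The order $n$ does not depend on $\nu$. We have

$$\det(\bar w_0,\bar w_1,\bar w_2)=s^{3n-L-2},\qquad \bar w_k(0)=\mathrm{col}(0,1,0),$$

so (a) and (b) hold. Condition (c) holds by the choice of $e_k$ and $n$. Realize the family of Proposition 1 in controller canonical form. This gives (ii), and all of (i) except stability, which is arranged at the end.

*Property (iii).* Let $\bar r=(d,c_1,c_2)$ have order $q$, and put

$$\tilde d=\zeta^qd(1/\zeta),\qquad \tilde c_j=\zeta^qc_j(1/\zeta),\qquad X_k=\zeta^{n+q}f_k(1/\zeta).$$

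By (7),

$$\begin{aligned}
X_0&=\tilde d+\zeta^n\tilde c_1,\\
X_1&=X_0+\zeta^2\tilde c_1,\\
X_1+X_2&=2X_0+g\,\tilde d+\zeta^L\tilde c_2.
\end{aligned} \tag{11}$$

Suppose that the controller is globally discerning. Proposition 1 gives $f_0=s^{n+q}$, so $X_0=1$ and $\tilde d\equiv1\pmod{\zeta^n}$. Since $n>L$, the last line of (11) gives (6).

Equations (11) also give $X_1\equiv X_2\equiv1\pmod{\zeta^2}$. Hence the roots of each of $f_1$ and $f_2$ sum to zero. By Proposition 1 and Lemma 3, $X_k\in\langle\mathcal U_k\rangle$ for $k=1,2$. Lemma 4 now yields $\nu\in\mathcal R$.

Conversely, let $\nu\in\mathcal R$, and take $X_1,X_2$ from Lemma 4. Define

$$\tilde c_1=\frac{X_1-1}{\zeta^2},\qquad \tilde d=1-\zeta^n\tilde c_1,\qquad \tilde c_2=\frac{X_1+X_2-2-g\tilde d}{\zeta^L}.$$

These are polynomials, $\tilde d(0)=1$, and (11) holds with $X_0=1$. Let $q$ be the largest of their degrees. Reversing them gives a monic $d$ of degree $q$, and $c_1,c_2$ of degree at most $q$.

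Set $c_*=0$ and realize the controller observably. Every root of $f_k=s^{n+q}X_k(1/s)$ is a root of $e_k$. By Proposition 1, the controller is globally discerning.

*Property (iv).* Use $u=0$ on the first half of the interval and $u=-y_2$ on the second half. Suppose that $\theta\ne\theta'$ produce the same data from $(x_0,x_0')\ne0$. Let primes refer to $\theta'$, and let $\partial=d/dt$.

In the sense of distributions, $a(\partial)y=b(\partial)u$ and $a'(\partial)y=b'(\partial)u$. Hence $(a'b-ab')(\partial)u=0$. The transfer functions differ, so $u$ solves a nontrivial scalar differential equation with constant coefficients and is analytic. It vanishes on the first half of the interval, so it vanishes throughout.

Both plants therefore evolve freely, with $y=y'$. On the second half $y_2=0$, and by analyticity this holds everywhere. The initial states with these properties form a nonzero subspace invariant under $\mathrm{diag}(A(\theta),A(\theta'))$.

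Take a complex eigenvector in this subspace, with eigenvalue $\lambda$. By A1 and the analysis of (8), $\theta$ and $\theta'$ are confusable at $\lambda$, and $a(\lambda,\theta)=b_2(\lambda,\theta)=0$. By Proposition 1(i), $\lambda\ne0$ and $\theta$ lies on an arc. But $a=s^n$ on arcs $0$ and $1$, while $b_2=s^{n-L}$ on arc $2$. This is a contradiction.

*Stability.* From Cauchy's root bound, compute an integer $\beta$ exceeding the moduli of all roots of all $a(\cdot,\theta)$ and all $e_k$. Replace $A(\theta)$ by $A(\theta)-\beta I$, which is Hurwitz. If $F$ is also replaced by $F-\beta I$, every closed-loop trajectory is multiplied by the same exponential. Hence (iii) and (iv) are preserved. ∎

*Proof of Corollary 1.* Apply Theorem 2 to a recursively enumerable set that is not decidable. This proves the first claim.

For fixed $q$, the existence of a globally discerning controller is a first-order sentence over the reals, since observability is a rank condition. It is therefore decidable by the Tarski–Seidenberg theorem. A computable bound on the least order would then decide the unrestricted problem, a contradiction. ∎

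*Proof of Theorem 3.* (i) The three intervals parametrize the three arcs. By Proposition 1, the discerning controllers are the same as for the full family. After the shift, their closed-loop poles on arc $k$ have the form $\lambda-\beta$ with $e_k(\lambda)=0$. These lie in the open left half-plane.

(ii) Let $(t,\tau)\in[-2,2]\times[0,2]$. Let $\Lambda_0,\Lambda_1,\Lambda_2$ be the Lagrange polynomials for the nodes $0,1,2$, and put $\chi(\tau)=\tau(\tau-1)(\tau-2)$. With the arcs (5) built from (7), take

$$w=\mathrm{col}\Big(\sum_{k=0}^2\Lambda_k(\tau)\,w_k(s,t),\ \ \chi(\tau),\ \ t\,\chi(\tau),\ \ \tau\,\chi(\tau)\Big).$$

Its first entry is monic because $\sum_k\Lambda_k=1$.

If $\chi(\tau)\ne0$, the last three entries show that $w$ has no zero and that $(t,\tau)$ is not confusable with any other parameter. If $\chi(\tau)=0$, the plant is one of the original arc plants with three zero outputs appended. By Lemma 1, a discerning LTI controller exists exactly when one exists for the three arcs, that is, when $\nu\in\mathcal R$. ∎

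## References

[1] G. Battistelli and P. Tesi, "Switching control for parameter identifiability of uncertain systems," arXiv:1504.04123, 2015.

[2] G. Battistelli, "On stabilization of switching linear systems," *Automatica*, vol. 49, 2013.

[3] M. Baglietto, G. Battistelli, and P. Tesi, "Discerning controllers for switching linear systems: Existence and genericity," *Automatica*, vol. 50, 2014.

[4] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[5] T. Söderström, L. Ljung, and I. Gustavsson, "Identifiability conditions for linear multivariable systems operating under feedback," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[6] M. Gevers, A. S. Bazanella, X. Bombois, and L. Mišković, "Identification and the information matrix: How to get just sufficiently rich?" *IEEE Trans. Autom. Control*, vol. 54, 2009.

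[7] V. Blondel and M. Gevers, "Simultaneous stabilizability of three linear systems is rationally undecidable," *Math. Control Signals Syst.*, vol. 6, 1993.

[8] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[9] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[10] J. Denef, "The Diophantine problem for polynomial rings and fields of rational functions," *Trans. Amer. Math. Soc.*, vol. 242, 1978.

[11] R. Dong, "Linear equations with monomial constraints and decision problems in abelian-by-cyclic groups," arXiv:2406.08480, 2024.

[12] V. A. Kurbatov, "Galois extensions of prime degree and their primitive elements," *Soviet Math. (Iz. VUZ)*, vol. 21, 1977.
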